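# A short proof of the horizon-model risk bound for multiscale clustering of functional images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the risk bound of Antoniadis, Bigot and von Sachs (2006) for penalised likelihood segmentation in the "horizon" model. The image has $N$ independent pixels, a Lipschitz boundary and $L$ known component densities. The penalty per cell is deterministic, exceeds an explicit threshold and is $O(L\log N)$. We show that the mean squared Hellinger risk is then $O(L\sqrt{\log N/N})$. The proof exhibits one candidate whose density dominates the true density everywhere, up to a constant factor, after which a single integration gives the result. It uses no Kullback–Leibler estimate and no general oracle inequality, and the original assumption of bounded likelihood ratios is not needed.

We also show that the auxiliary aggregation inequality of that paper, for a fixed dictionary, is false as printed, and we prove a corrected version in a few lines.

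KEYWORDS: Horizon model; Mixture weights; Quad-tree; Hellinger distance; Aggregation.

## 1. INTRODUCTION

In this paper we revisit the theory behind the multiscale clustering method of Antoniadis, Bigot and von Sachs (2006), hereafter ABS. The method treats images that carry a curve at each pixel, such as an fMRI time course or a spectrum. It reduces the curves to a few wavelet coefficients, describes these by a finite mixture, and lets the mixture weights vary over a recursive dyadic partition chosen by penalised likelihood. The main guarantee, announced in the abstract of ABS and stated as their Proposition 3.3, concerns two regions separated by a Lipschitz curve. We call it the *horizon bound*. It assumes that all ratios $g_\ell/g_{\ell'}$ of component densities are bounded.

For its proof ABS refer to Kolaczyk *et al.* (2005), whose argument we know through the accounts in ABS, Girard (2010) and Cohen and Le Pennec (2011). That argument starts from an information-theoretic oracle inequality (Li and Barron 2000; Kolaczyk and Nowak 2004). It then needs a coding inequality, a quad-tree approximation, and Kullback–Leibler estimates, which rest on the bounded ratios. Girard (2010) obtains an exponential bound for the mean Hellinger loss with two components, by a testing argument under $\chi^2$ conditions. Cohen and Le Pennec (2011) use bracketing entropy and deviation inequalities for empirical processes. The last two papers also allow estimated components, which we do not consider.

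Our argument never compares one component with another. An inequality between weight vectors passes to the mixtures, whatever the components are. Away from the boundary we therefore round the true weights so that no coordinate shrinks by more than a factor close to one. Along the boundary we use uniform weights, which lose at most a factor $L$. The approximation step becomes a deterministic inequality, valid for every sample, and the probabilistic step takes two displayed lines.

The individual tools are known. Bounding the probability of selecting a model by its Hellinger affinity is classical (see Barron and Cover 1991), as is the use of a one-sided bound on the ratio of the truth to an approximant in sieve estimation (see Wong and Shen 1995). The count of dyadic squares along a curve is as in Donoho (1999). Coordinatewise domination of weights, and domination by the uniform mixture, are used for i.i.d. density estimation by Compton *et al.* (2026), who speak of "ratio covers". Our contribution is to use domination for both the boundary error and the rounding error of the horizon model. This removes the divergence calculations together with the hypotheses they require.

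Section 2 sets up the model. Section 3 states the horizon bound and a corrected form of the aggregation inequality, Proposition 3.1 of ABS. Section 4 gives examples, two of which show why that correction is necessary, and Section 5 concludes. The two propositions are proved in the Appendix. All comments on ABS refer to the 2006 discussion paper.

## 2. SPATIAL FRAMEWORK AND ESTIMATION PROCEDURE

### 2.1 The horizon model

Divide $[0,1]^2$ into $N=r^2$ pixels, where $r=2^J$ and $J\ge1$. All squares are taken closed. Let $g_1,\dots,g_L$, $L\ge2$, be probability densities with respect to a common measure. As in Section 2.2 of ABS, they are regarded as known. For a probability vector $p$ write $g_p=\sum_\ell p_\ell\, g_\ell$.

A horizon model is given by a function $h:[0,1]\to[0,1]$ with Lipschitz constant at most $A$ and by two probability vectors $\pi^-,\pi^+$. Pixel $i$ has weight vector $\pi_i=\pi^-$ if it lies strictly below the graph of $h$, and $\pi_i=\pi^+$ if it lies strictly above. On pixels that meet the graph, $\pi_i$ may be any probability vector, so every convention for boundary pixels is covered. Pure classes correspond to unit vectors. The data $\mathbf w=(\mathbf w_1,\dots,\mathbf w_N)$ have density

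$$f(\mathbf w)=\prod_{i=1}^N g_{\pi_i}(\mathbf w_i).$$

Let $\mathcal F$ be the class of these densities, for a fixed $A$.

### 2.2 Recursive dyadic partitioning and penalised likelihood

A *recursive dyadic partition* (RDP) is obtained from $[0,1]^2$ by repeatedly cutting a square into four equal squares, never going below the pixel size. The weights are discretised to accuracy $N^{-1/2}$: let $\Gamma$ be the set of probability vectors whose coordinates are multiples of $1/r$.

A model $M$ is an RDP with an element of $\Gamma$ attached to each cell. Write $m(M)$ for its number of cells, $q_i(M)$ for the weight vector it gives to pixel $i$, and $f_M(\mathbf w)=\prod_i g_{q_i(M)}(\mathbf w_i)$. With the penalty $\mathrm{pen}(M)=\beta\,m(M)$ of ABS, the estimator is

$$\widehat M=\arg\max_M\,\{\log f_M(\mathbf w)-2\,\mathrm{pen}(M)\},\tag{1}$$

ties being broken in a fixed order.

ABS do not specify $\beta$ in their proposition, and some lower bound is necessary (Section 4). We impose the usual code-length condition

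$$\beta\ \ge\ \log|\Gamma|+\tfrac43\log2 .\tag{2}$$

Since $|\Gamma|\le(r+1)^{L-1}\le N^{L-1}$, the choice $\beta=L\log N$ is admissible.

### 2.3 The risk

With $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, set

$$D(M)=\sum_{i=1}^N H^2\big(g_{\pi_i},g_{q_i(M)}\big),\qquad R(f,f_{\widehat M})=N^{-1}\,\mathbb E\,D(\widehat M).$$

ABS write the risk as $N^{-1}\mathbb E H^2(f,f_{\widehat M})$. Read literally for the joint densities, this is at most $2/N$ for any estimator. We therefore use the pixelwise mean $R$, as Girard (2010) does. It is the stronger criterion, because $1-\prod_i(1-u_i)\le\sum_i u_i$ for $u_i\in[0,1]$ gives $H^2(f,f_M)\le D(M)$.

## 3. STATISTICAL PROPERTIES OF PENALISED LIKELIHOOD AND OF AGGREGATION

### 3.1 The horizon bound

**Proposition 3.1.** *Let $g_1,\dots,g_L$ be arbitrary known densities, let $\beta$ satisfy (2), and put*

$$\Delta=4L\sqrt N+8(A+2)\sqrt{N\beta\log L}.$$

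*For every $f\in\mathcal F$, the estimator (1) satisfies*

$$\mathbb E\,e^{D(\widehat M)/2}\le e^{\Delta/2}\qquad\text{and}\qquad R(f,f_{\widehat M})\le\Delta/N .$$

*In particular, if $\beta\le CL\log N$ for a constant $C$, then*

$$R(f,f_{\widehat M})\ \le\ \big(4+8(A+2)\sqrt C\,\big)\,L\left(\frac{\log N}{N}\right)^{1/2},$$

*and if moreover $L=O(\log N)$, then*

$$\sup_{f\in\mathcal F}R(f,f_{\widehat M})=O\left(\Big(\frac{\log^3N}{N}\Big)^{1/2}\right).$$

Proof: see Appendix.

The last two displays are the two conclusions of Proposition 3.3 of ABS, obtained here without bounded likelihood ratios. The exponential moment also gives $P\{D(\widehat M)\ge\Delta+2t\}\le e^{-t}$ for all $t>0$.

The linear form of the penalty is not essential. The proof uses only that $\sum_Me^{-\mathrm{pen}(M)}\le1$ and that $\mathrm{pen}(M)\le\beta\,m(M)$ for some $\beta\ge\log L$. It therefore also covers code-length penalties that charge each cell according to the components it uses.

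### 3.2 The aggregation inequality

The other risk bound in ABS concerns dimension reduction and is logically independent of the horizon bound. We write $K$ for the number of learning curves, which is $M$ in ABS.

One observes $x_i=f^{c(i)}+\varepsilon_i\in\mathbb R^n$ for $i=1,\dots,K$, where $c(i)$ is the class of curve $i$. The errors are independent and centred, with covariance at most $\sigma^2I$. This includes the Gaussian model of ABS. Let $\langle u,v\rangle_n=n^{-1}\sum_ku_kv_k$, with norm $\|\cdot\|_n$, and let $|\cdot|$ be the Euclidean norm.

As in ABS, the preliminary estimators $\varphi_1,\dots,\varphi_K$ are treated as fixed. Their Gram matrix has smallest eigenvalue $\xi>0$, which forces $K\le n$. All $\|\varphi_j\|_n$ and $\|f^\ell\|_n$ are at most $U$. Write $\varphi_\lambda=\sum_j\lambda_j\varphi_j$. The aggregate is $\tilde f=\varphi_{\hat\lambda}$, where $\hat\lambda$ minimises

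$$\frac1K\sum_{i=1}^K\|x_i-\varphi_\lambda\|_n^2+\sum_{j=1}^K\omega_j|\lambda_j|,\qquad \omega_j=\frac{2\sqrt2\,\sigma\|\varphi_j\|_n}{K}\Big(\frac{2\log K+\log n}{n}\Big)^{1/2},\tag{3}$$

over $|\lambda|\le T$. We take the ball closed so that a minimiser exists.

Let $p_\ell$ be the proportion of curves in class $\ell$, and let $Q(u)=\sum_\ell p_\ell\|u-f^\ell\|_n^2$. For functions uniformly bounded by $U$ and for $U\sqrt{2/\xi}\le T\le(\log n)^{1/4}$, ABS assert that for all $\eta>0$

$$\mathbb E\,Q(\tilde f)\le(1+\eta)\sum_\ell p_\ell\inf_\lambda\|\varphi_\lambda-f^\ell\|_n^2+C(1+\eta+\eta^{-1})\frac{\log n}{nK},\tag{4}$$

with $C=C(T,U,\sigma^2,\xi)$. This statement is false. Section 4 shows that the infimum must stand outside the sum, and that a term of order $1/n$ is missing. With these two changes the inequality holds with leading constant one.

**Proposition 3.2.** *In the setting of this subsection, if $T\ge U/\sqrt\xi$, then*

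$$\mathbb E\,Q(\tilde f)\ \le\ \min_{\lambda\in\mathbb R^K}Q(\varphi_\lambda)+\frac{8\sigma^2}{n}+\frac{16\,\sigma^2U^2}{\xi}\cdot\frac{2\log K+\log n}{nK}.$$

Proof: see Appendix.

When $K=O(\log n)$, the remainder has the order $\log n/(nK)$ claimed in (4).

## 4. EXAMPLES

**Gaussian components.** The log-ratio of two distinct Gaussian densities is a non-constant polynomial and hence unbounded. As Girard (2010) observes, the bounded-ratio assumption thus excludes Gaussian mixtures, which are the mixtures used by ABS. Proposition 3.1 covers them, with constants that do not depend on the means or covariances.

**No penalty.** Take two distinct Gaussian components, $\pi_i=(\frac12,\frac12)$ for all $i$, and $\beta=0$. Almost surely, (1) selects a pure component at every pixel, so $R$ stays bounded away from zero. A lower bound on $\beta$ is therefore needed.

The next two examples concern (4). Let $n\ge256$ be a power of two, and let $\varphi_1,\dots,\varphi_K$ be distinct rows of an $n\times n$ Hadamard matrix. They have entries $\pm1$ and are orthonormal for $\langle\cdot,\cdot\rangle_n$. Thus $U=\xi=1$, and $T=3/2$ is admissible. The noise is Gaussian and white, with variance $v\in(0,1]$.

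**The position of the infimum.** Take two classes of equal size, with $f^1=\varphi_1$ and $f^2=\varphi_2$. Both infima in (4) vanish, so its right side tends to zero as $n\to\infty$. However, $Q(u)\ge\frac14\|\varphi_1-\varphi_2\|_n^2=\frac12$ for every $u$.

**The size of the remainder.** Take a single class and, following Assouad's hypercube method, let

$$f^1=s\sum_{j=1}^K\theta_j\varphi_j,\qquad s=\sqrt{v/(nK)},$$

with $\theta$ uniform on $\{\pm1\}^K$. Then $\|f^1\|_\infty\le sK\le1$, and the infimum in (4) is zero.

Let $\bar x$ be the average curve. The statistics $\langle\bar x,\varphi_j\rangle_n=s(\theta_j+Z_j)$, with $Z_j$ independent standard normal, are sufficient for $\theta$. The best guess of $\theta_j$ is the sign of the $j$th statistic, and it errs with probability $\Phi(-1)$. For any estimator $u$, each wrong sign of $\langle u,\varphi_j\rangle_n$ contributes at least $s^2$ to $\|u-f^1\|_n^2$. Hence for some $\theta$,

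$$\mathbb E\|u-f^1\|_n^2\ \ge\ Ks^2\,\Phi(-1)=\Phi(-1)\,v/n .$$

With $v=\sigma^2=1$, this contradicts (4) whenever $K/\log n\to\infty$. If $\sigma^2$ is instead read as the sum of the variances over the $\log_2n$ wavelet scales, take $v=1/\log_2n$ and $K=n$, and (4) fails again.

The proof in ABS loses this term when it expands $\sum_i\langle\varepsilon_i,\varphi_{\hat\lambda}-\varphi_\lambda\rangle_n$ and retains only the products $\langle\varepsilon_i,\varphi_j\rangle_n$ with $i=j$.

## 5. CONCLUSION

For known components and a deterministic penalty of code-length size, the horizon bound follows from an inequality between weight vectors and a count of dyadic squares. This explains why no condition on the components is required. Our result does not cover components estimated from the same image, nor the data-driven choice of $\beta$ that ABS use in their numerical work.

## APPENDIX

**Proof of Proposition 3.1.** Put $a=A+2$. Since $D\le2N$, we may assume $\Delta<2N$, which implies $L<r/2$ and $\beta<N\log L$. Also $\beta\ge\log|\Gamma|\ge\log L$. Hence $x=\sqrt{N\log L/\beta}$ lies in $[1,r]$, and we can fix $k\in\{0,\dots,J\}$ with $x/2<2^k\le x$.

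*Step 1: a model that dominates $f$.* For a probability vector $p$, the integers $\lceil(r-L)p_\ell\rceil$ sum to at most $r$. Increase one of them until the sum is $r$, and divide by $r$. This gives $p^*\in\Gamma$ with

$$p^*\ge(1-L/r)\,p\ge e^{-2L/r}p\qquad\text{coordinatewise.}$$

The function $h$ varies by at most $A2^{-j}$ over a column of width $2^{-j}$. Its graph therefore meets at most $a2^j$ dyadic squares of side $2^{-j}$. Starting from $[0,1]^2$, split every square that meets the graph and has side larger than $2^{-k}$. Each split adds three cells, so the resulting RDP has at most $1+3a(2^k-1)\le3a2^k$ cells. The cells that meet the graph have side $2^{-k}$ and together contain at most $aN2^{-k}$ pixels.

Define $M_0$ by attaching $(\pi^-)^*$ to the cells below the graph, $(\pi^+)^*$ to those above it, and $u^*$ to those meeting it, where $u=(1/L,\dots,1/L)$. In the first two cases $\pi_i\le e^{2L/r}q_i(M_0)$. In the third, $\pi_i\le Lu\le Le^{2L/r}q_i(M_0)$. These inequalities pass to the mixtures, and multiplying over the pixels gives

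$$f\ \le\ \exp\big(2Lr+aN2^{-k}\log L\big)\,f_{M_0}.$$

By the choice of $k$,

$$aN2^{-k}\log L\le2a\sqrt{N\beta\log L},\qquad 2\,\mathrm{pen}(M_0)\le6a\beta2^k\le6a\sqrt{N\beta\log L}.$$

Therefore

$$f(\mathbf w)\ \le\ e^{\Delta-2\,\mathrm{pen}(M_0)}f_{M_0}(\mathbf w)\qquad\text{for every }\mathbf w.\tag{5}$$

*Step 2: summing the penalties.* Let $S_j$ be the sum of $e^{-\mathrm{pen}(M)}$ over all models on a square of $2^j\times2^j$ pixels. By (2), $S_0=|\Gamma|e^{-\beta}\le2^{-4/3}<\frac25$. A model is either a single cell or four models on the quarters, so $S_{j+1}=S_0+S_j^4$. Since $\frac25+\frac1{16}<\frac12$, induction gives

$$\sum_Me^{-\mathrm{pen}(M)}=S_J<\tfrac12 .\tag{6}$$

*Step 3: integration.* By (1), inequality (5) remains true with $\widehat M$ in place of $M_0$. Taking square roots and multiplying by $\sqrt f$, we get $f\le e^{\Delta/2-\mathrm{pen}(M)}\sqrt{ff_M}$ on the event $\{\widehat M=M\}$. Hence

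$$P(\widehat M=M)\ \le\ e^{\Delta/2-\mathrm{pen}(M)}\prod_{i=1}^N\int\sqrt{g_{\pi_i}\,g_{q_i(M)}}\ \le\ e^{\Delta/2-\mathrm{pen}(M)-D(M)/2},$$

because $\int\sqrt{gg'}=1-\frac12H^2(g,g')\le e^{-H^2(g,g')/2}$. By (6),

$$\mathbb E\,e^{D(\widehat M)/2}=\sum_Me^{D(M)/2}\,P(\widehat M=M)\ \le\ e^{\Delta/2}.$$

Jensen's inequality gives $\mathbb E\,D(\widehat M)\le\Delta$. The two rates follow from $\log L\le L$ and $\log N\ge1$. ∎

**Proof of Proposition 3.2.** We use the projection argument familiar from linear aggregation (see Nemirovski 2000; Bunea *et al.* 2007). Let $\bar f$ and $\bar\varepsilon$ be the averages of the $f^{c(i)}$ and of the $\varepsilon_i$. Let $\Pi$ be the orthogonal projection onto the span of the $\varphi_j$, and write $\Pi\bar f=\varphi_{\lambda^\circ}$. Then $\xi|\lambda^\circ|^2\le\|\Pi\bar f\|_n^2\le U^2$, so $|\lambda^\circ|\le T$.

By Pythagoras' theorem,

$$Q(\varphi_\lambda)=Q(\varphi_{\lambda^\circ})+\|\varphi_\lambda-\varphi_{\lambda^\circ}\|_n^2,$$

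and the first term of (3) equals $\|\varphi_\lambda-\varphi_{\lambda^\circ}-\Pi\bar\varepsilon\|_n^2$ plus a quantity free of $\lambda$. Put $d=\tilde f-\varphi_{\lambda^\circ}$. Comparing (3) at $\hat\lambda$ and at $\lambda^\circ$ gives

$$\|d\|_n^2\le2\langle\Pi\bar\varepsilon,d\rangle_n+|\omega|\,|\hat\lambda-\lambda^\circ|\le\big(2\|\Pi\bar\varepsilon\|_n+|\omega|/\sqrt\xi\,\big)\|d\|_n .$$

Thus $\|d\|_n^2\le8\|\Pi\bar\varepsilon\|_n^2+2|\omega|^2/\xi$. The projection has rank $K$ and $\bar\varepsilon$ has covariance at most $(\sigma^2/K)I$, so $\mathbb E\|\Pi\bar\varepsilon\|_n^2\le\sigma^2/n$. Finally, $|\omega|^2\le8\sigma^2U^2(2\log K+\log n)/(nK)$. ∎
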